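\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\UU{\mathcal{U}}
\newcommand\VV{\mathcal{V}}
\newcommand\GG{\mathcal{G}}
\newcommand\FF{\mathcal{F}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Nash}{Nash}
\DeclareMathOperator{\NashFaces}{NashFaces}
\DeclareMathOperator{\maxNashFaces}{maxNashFaces}

\title{A short proof of the reduction theorem\\ for low-rank bi-matrix games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Feinstein, L\"ohne and Rudloff proved that the maximal pairs of Nash faces of a constrained bi-matrix game correspond one-to-one to those of its low-rank reduction. We give a short, self-contained proof. The maximal pairs are the solutions of two set equations defined by the Mangasarian--Stone gap function, and these equations carry over along any surjections that preserve the gap. The proof applies to every common factorization of the two payoff matrices.
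\end{abstract}
\medskip

\section{Introduction}

The equilibria of a bi-matrix game form a finite union of maximal product sets. These sets go back to Nash \cite{Nash51} and were studied as maximal Nash subsets in \cite{Millham74,HeuMil76,Jansen81}. They can be computed from the maximal complete bipartite subgraphs of the graph of extremal equilibria, see \cite{ARSS10} and \cite[Section 9]{vStengel21}.

Such computations become expensive for large games, which is one reason to study games of low rank \cite{KanThe10,GJM11,AGMSS21}. Feinstein, L\"ohne and Rudloff \cite{FLR25} factor the payoff matrices and pass to a typically smaller game whose strategy sets are polytopes. They describe equilibria by pairs of Nash faces, which are faces of the epigraphs of the two optimal value functions. Their main result \cite[Theorem 4.8]{FLR25} states that the reduction induces a bijection between the maximal pairs of the two games.

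The difficulty is that a linear image of a face need not be a face. The proof in \cite{FLR25}, the only one we know of, encloses the image in a face whose relative interior it meets (Lemma 4.7 there) and extends the equilibrium property from relative interior points to whole faces (Proposition 3.4). The resulting pair is enlarged to a maximal one, pulled back (Lemma 4.6), and compared with the given pair. Three further steps deal with the inverse map.

Here we dispense with these auxiliary results and with all enlargements. We describe the maximal pairs by the equations $F=G^\perp$ and $G=F^\perp$, where $\perp$ refers to the zeros of a nonnegative gap function that is affine in each argument. Solutions of these equations are automatically faces. What remains of the theorem is a few lines about images and inverse images of sets.

The tools are classical. The gap function is, up to sign, the objective of the quadratic program of Mangasarian and Stone \cite{ManSto64}; see also \cite[Lemma 3]{AGMSS21} and, for polytope constraints, \cite[Section 2]{GJM11}. The two equations are an epigraph version of the known descriptions of maximal Nash subsets \cite{HeuMil76,Jansen81}. For an arbitrary binary relation they define the closed pairs of a polarity \cite{Birkhoff40}, also called formal concepts. Our last step is the argument showing that concepts survive the merging of indistinguishable elements, known as clarification \cite{GanWil99}. Our contribution is to combine these ideas into a proof of the reduction theorem. None of the cited results is assumed.

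Section~\ref{sec:notation} fixes the notation, and Section~\ref{sec:games} derives the two equations. The theorem is proved in Section~\ref{sec:lowrank}. Section~\ref{sec:examples}, on which that proof does not depend, gives two examples and shows that the theorem also holds if the empty set is allowed as a Nash face.

\section{Notation and preliminaries}\label{sec:notation}

We write $f[X]$ and $f^{-1}[Y]$ for images and inverse images under a map $f$. If $f$ is surjective, then $f[f^{-1}[Y]]=Y$ for every subset $Y$ of its codomain.

A \emph{face} of a convex polyhedron $P\subseteq\R^d$ is a set $\{z\in P\mid h(z)=0\}$, where $h$ is an affine function that is nonnegative on $P$. Thus the faces are $\emptyset$, $P$, and the intersections of $P$ with its supporting hyperplanes. We recall why faces are closed under arbitrary intersections.

\begin{prop}\label{prop:face}
Let $H$ be a set of affine functions that are nonnegative on $P$. Then their common zeros in $P$ form a face of $P$.
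\end{prop}
\begin{proof}
Choose a basis $h_1,\dots,h_j\in H$ of the finite-dimensional linear span of $H$. The common zeros in $P$ are the zeros of $h_1+\dots+h_j$ in $P$.
\end{proof}

\section{Constrained bi-matrix games}\label{sec:games}

We use the terminology of \cite{FLR25}. A \emph{constrained bi-matrix game} $\GG=(A,B;S,T)$ consists of matrices $A,B\in\R^{m\times n}$ and nonempty polytopes $S\subseteq\R^m$, $T\subseteq\R^n$. Its \emph{optimal value functions} are
\[
\xi(x):=\max_{y\in T}x^\top By\quad(x\in S),\qquad
\eta(y):=\max_{x\in S}x^\top Ay\quad(y\in T),
\]
with value $\infty$ elsewhere. Both maxima can be taken over vertices, so the epigraphs
\begin{align*}
P&:=\epi\xi=\{(x,r)\in S\times\R\mid r\ge\xi(x)\},\\
Q&:=\epi\eta=\{(y,s)\in T\times\R\mid s\ge\eta(y)\}
\end{align*}
are convex polyhedra. The set $\Nash\GG$ of \emph{Nash equilibria} consists of all $(x,y)\in S\times T$ with $x^\top Ay=\eta(y)$ and $x^\top By=\xi(x)$.

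A face of an epigraph is \emph{non-vertical} if it lies in the graph of the function. We write $(F,G)\in\NashFaces\GG$, and speak of a \emph{pair of Nash faces}, if $F$ and $G$ are non-vertical faces of $P$ and $Q$, respectively, and $(x,y)\in\Nash\GG$ whenever $(x,r)\in F$ and $(y,s)\in G$. The pairs that are maximal under componentwise inclusion form the set $\maxNashFaces\GG$. As is implicit in the proof in \cite{FLR25}, Nash faces are taken to be nonempty. The other reading is covered by Proposition~\ref{prop:empty}.

For $p=(x,r)\in P$ and $q=(y,s)\in Q$ we have
\begin{equation}\label{eq:chain}
r\ge\xi(x)\ge x^\top By,\qquad s\ge\eta(y)\ge x^\top Ay.
\end{equation}
Hence the \emph{gap}
\[
\delta(p,q):=r+s-x^\top(A+B)y
\]
is nonnegative on $P\times Q$. It vanishes exactly when all four inequalities in \eqref{eq:chain} are tight, that is,
\begin{equation}\label{eq:zero}
\delta(p,q)=0\quad\iff\quad r=\xi(x),\;\; s=\eta(y),\;\;(x,y)\in\Nash\GG.
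\end{equation}
For arbitrary subsets $F\subseteq P$ and $G\subseteq Q$ put
\[
F^\perp:=\{q\in Q\mid\forall p\in F:\delta(p,q)=0\},\quad
G^\perp:=\{p\in P\mid\forall q\in G:\delta(p,q)=0\}.
\]
Since $\delta$ is affine in each argument, $F^\perp$ and $G^\perp$ are faces of $Q$ and $P$ by Proposition~\ref{prop:face}. For nonempty faces $F$ of $P$ and $G$ of $Q$, \eqref{eq:zero} gives
\begin{equation}\label{eq:pairs}
(F,G)\in\NashFaces\GG\quad\iff\quad F\subseteq G^\perp\quad\iff\quad G\subseteq F^\perp.
\end{equation}
Maximality turns these inclusions into equations, and then $F$ and $G$ no longer need to be assumed to be faces.

\begin{prop}\label{prop:max}
For nonempty sets $F\subseteq P$ and $G\subseteq Q$,
\[
(F,G)\in\maxNashFaces\GG\quad\iff\quad F=G^\perp\;\text{ and }\;G=F^\perp.
\]
\end{prop}
\begin{proof}
Let $(F,G)$ be maximal. By \eqref{eq:pairs}, the face $G^\perp$ contains $F$, and $(G^\perp,G)$ is a pair of Nash faces. Hence $F=G^\perp$, and by symmetry $G=F^\perp$.

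Conversely, assume the two equations. Then $F$ and $G$ are faces, and they form a pair of Nash faces by \eqref{eq:pairs}. If $(F_1,G_1)$ is a pair of Nash faces with $F_1\supseteq F$ and $G_1\supseteq G$, then $F_1\subseteq G_1^\perp\subseteq G^\perp=F$, and by symmetry $G_1\subseteq G$.
\end{proof}

\section{Low rank games}\label{sec:lowrank}

Suppose that the payoff matrices of $\GG$ factor as
\begin{equation}\label{eq:factor}
A=U\bar AV^\top,\qquad B=U\bar BV^\top,
\end{equation}
where $U\in\R^{m\times k}$, $V\in\R^{n\times\ell}$ and $\bar A,\bar B\in\R^{k\times\ell}$. The associated \emph{reduced game} is
\[
\bar\GG:=(\bar A,\bar B;\bar S,\bar T),\qquad \bar S:=U^\top[S],\quad\bar T:=V^\top[T].
\]
In \cite{FLR25}, the matrices $U$ and $V$ come from a singular value decomposition of $A+tB$ with $t\ne0$, the reduced matrices are $\bar A=U^\top AV$ and $\bar B=U^\top BV$, and \eqref{eq:factor} is the hypothesis of the theorem. We use only \eqref{eq:factor}.

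Let $\bar\xi,\bar\eta,\bar P,\bar Q,\bar\delta$ be the objects of Section~\ref{sec:games} for $\bar\GG$. For subsets of $\bar P$ and $\bar Q$, the symbol $\perp$ refers to $\bar\delta$. The two games are linked by the linear maps
\[
\UU(x,r):=(U^\top x,r),\qquad\VV(y,s):=(V^\top y,s).
\]
The first part of the next proposition also appears in \cite[Corollary 4.5]{FLR25}.

\begin{prop}\label{prop:maps}
The maps $\UU$ and $\VV$ restrict to surjections $u:P\to\bar P$ and $v:Q\to\bar Q$, and for $\bar F\subseteq\bar P$, $\bar G\subseteq\bar Q$ we have
\begin{equation}\label{eq:inverse}
u^{-1}[\bar F]=\UU^{-1}[\bar F]\cap(S\times\R),\qquad
v^{-1}[\bar G]=\VV^{-1}[\bar G]\cap(T\times\R).
\end{equation}
Moreover, for all $F\subseteq P$ and $G\subseteq Q$,
\begin{equation}\label{eq:transfer}
G^\perp=u^{-1}\bigl[v[G]^\perp\bigr],\qquad F^\perp=v^{-1}\bigl[u[F]^\perp\bigr].
\end{equation}
\end{prop}
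\begin{proof}
By \eqref{eq:factor},
\begin{equation}\label{eq:payoff}
x^\top Ay=(U^\top x)^\top\bar A\,(V^\top y),\qquad
x^\top By=(U^\top x)^\top\bar B\,(V^\top y).
\end{equation}
Maximizing the second identity over $y\in T$ gives $\xi(x)=\bar\xi(U^\top x)$ for $x\in S$. So a point of $S\times\R$ lies in $P$ if and only if its image under $\UU$ lies in $\bar P$. As $\bar P\subseteq\bar S\times\R=\UU[S\times\R]$, the map $u$ is well defined, is surjective, and satisfies \eqref{eq:inverse}. The same argument applies to $v$.

From \eqref{eq:payoff} we also get $\delta(p,q)=\bar\delta(u(p),v(q))$. Thus a point $p\in P$ lies in $G^\perp$ if and only if $u(p)\in v[G]^\perp$, and symmetrically for $F^\perp$. This is \eqref{eq:transfer}.
\end{proof}

\begin{thm}[{cf.\ \cite[Theorem 4.8]{FLR25}}]\label{thm:main}
Assume \eqref{eq:factor}. Then
\[
(F,G)\mapsto(\UU[F],\VV[G])
\]
is a bijection from $\maxNashFaces\GG$ onto $\maxNashFaces\bar\GG$, with inverse
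\[
(\bar F,\bar G)\mapsto\bigl(\UU^{-1}[\bar F]\cap(S\times\R),\;\VV^{-1}[\bar G]\cap(T\times\R)\bigr).
\]
\end{thm}
\begin{proof}
The first map takes images under $u$ and $v$. By \eqref{eq:inverse}, the second takes inverse images. Both preserve nonemptiness, so we may test maximality in either game by Proposition~\ref{prop:max}.

Let $(F,G)$ be maximal. By \eqref{eq:transfer}, $F=G^\perp=u^{-1}[v[G]^\perp]$. Applying the surjection $u$ gives $u[F]=v[G]^\perp$, and therefore $F=u^{-1}[u[F]]$. By symmetry, $v[G]=u[F]^\perp$ and $G=v^{-1}[v[G]]$. So $(u[F],v[G])$ is maximal, and the second map sends it back to $(F,G)$.

Let $(\bar F,\bar G)$ be maximal, and put $F:=u^{-1}[\bar F]$, $G:=v^{-1}[\bar G]$. Surjectivity gives $u[F]=\bar F$ and $v[G]=\bar G$. By \eqref{eq:transfer}, $G^\perp=u^{-1}[\bar G^\perp]=u^{-1}[\bar F]=F$, and by symmetry $F^\perp=G$. So $(F,G)$ is maximal, and the first map sends it back to $(\bar F,\bar G)$.
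\end{proof}

\section{Examples and the empty face}\label{sec:examples}

The first example shows that the theorem fails for pairs that are not maximal.

\begin{ex}
Let $S\subseteq\R^3$ and $T\subseteq\R^2$ be the probability simplices, and let
\[
A=B=\begin{pmatrix}-1&0\\-2&0\\-3&0\end{pmatrix},\quad
U=\frac1{\sqrt{14}}\begin{pmatrix}1\\2\\3\end{pmatrix},\quad
V=\begin{pmatrix}-1\\0\end{pmatrix},\quad
\bar A=\bar B=\sqrt{14}.
\]
Then \eqref{eq:factor} holds, $P=S\times\R_+$ and $\bar P=[1/\sqrt{14},3/\sqrt{14}]\times\R_+$. For $x=(0,1,0)^\top$ and $y=(0,1)^\top$, the vertices $(x,0)$ of $P$ and $(y,0)$ of $Q$ form a pair of Nash faces. But $\UU(x,0)=(2/\sqrt{14},0)$ is the midpoint of an edge of $\bar P$, so it does not form a face.
\end{ex}

The reduction by a singular value decomposition satisfies \eqref{eq:factor} only under a rank condition \cite[Proposition 4.2]{FLR25}. Since Theorem~\ref{thm:main} accepts any factorization, it can be used without that condition.

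\begin{ex}
For arbitrary $A$ and $B$, let the columns of $U$ and $V$ be orthonormal bases of $\ran A+\ran B$ and $\ran A^\top+\ran B^\top$, respectively, where $\ran$ denotes the column space. Then $UU^\top AVV^\top=A$ and $UU^\top BVV^\top=B$. Hence \eqref{eq:factor} holds with $\bar A=U^\top AV$ and $\bar B=U^\top BV$, and we have $k,\ell\le\rank A+\rank B$.
\end{ex}

Read literally, the definitions in \cite{FLR25} also make $(F,\emptyset)$ and $(\emptyset,G)$ pairs of Nash faces for all non-vertical faces $F$ and $G$. Such pairs describe no equilibria, but they can be maximal. We check that admitting them does no harm.

\begin{prop}\label{prop:empty}
Theorem~\ref{thm:main} remains true if Nash faces may be empty.
\end{prop}
\begin{proof}
The maximality of a pair of nonempty faces is unaffected. By symmetry, it therefore suffices to match the maximal pairs of the form $(F,\emptyset)$ in the two games.

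For $y\in T$, the set $F_y:=\{(x,r)\in P\mid r=x^\top By\}$ is a non-vertical face by \eqref{eq:chain}. It contains $(x,\xi(x))$ whenever $y$ attains the maximum defining $\xi(x)$. Every nonempty non-vertical face $F$ lies in some $F_y$. Indeed, choose $y$ such that $F_y$ contains a relative interior point of $F$. The affine function $r-x^\top By$ is nonnegative on $F$ and vanishes at that point, so it vanishes on $F$. The maximal non-vertical faces are thus the maximal members of $\FF:=\{F_y\mid y\in T\}$, and they are nonempty. With \eqref{eq:pairs}, it follows that $(F,\emptyset)$ is a maximal pair if and only if
\[
F\text{ is a maximal member of }\FF\quad\text{and}\quad F^\perp=\emptyset.
\]

Define $\bar F_{\bar y}$ and $\bar\FF$ in the same way for $\bar\GG$. By \eqref{eq:payoff}, $F_y=u^{-1}[\bar F_{V^\top y}]$. Since $u$ is surjective and $\bar T=V^\top[T]$, image and inverse image under $u$ are mutually inverse, inclusion-preserving maps between $\FF$ and $\bar\FF$. Hence they match the maximal members. Finally, by \eqref{eq:transfer} and the surjectivity of $v$, the set $F^\perp$ is empty if and only if $u[F]^\perp$ is empty.
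\end{proof}

\end{document}
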